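\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dt}{\partial_t}
\newcommand{\dx}{\partial_x}
\newcommand{\ch}{\mathsf{c}}
\newcommand{\sh}{\mathsf{s}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Ro}{R_{\mathrm{out}}}
\newcommand{\Ri}{R_{\mathrm{in}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Minimal number of measurements for pipe-dependent friction]{Minimal number of measurements for the synchronization of an observer on networks with pipe-dependent friction}
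\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider state estimation for the damped wave equation on a network whose boundary nodes are all measured. If the friction parameter is the same in every pipe, one further measurement point per independent cycle is needed to synchronize faster than the friction dictates. We show that this lower bound can fail completely if the friction depends on the pipe. For pairwise distinct parameters below critical damping, we give a combinatorial condition on the measurement points under which an observer synchronizes in finite time. For rationally independent lengths, the condition is also necessary if the points are to work for all such parameters. It shows that a square grid with boundary pipes along two opposite sides needs no inner measurement. For commensurate lengths and almost all friction parameters, and for arbitrary lengths and most large friction parameters, the minimal number is the number of cycles that contain only one junction. An example shows that this last formula can fail for all weak friction parameters if the lengths are rationally independent.
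\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the reconstruction of the state of a damped wave equation on a network from measurements at finitely many points. The equation is a simple model for gas flow in pipes, where measurements are common at the boundary of the network and scarce inside. As in \cite{GK}, we take boundary measurements for granted and ask how many inner measurement points are needed for an observer to synchronize, that is, to converge to the true state.

Giesselmann and Kunkel \cite{GK} answered this question for a nodal observer of the type introduced in \cite{GGK} and for a friction parameter $\lambda$ that is the same in all pipes. They prove an observability inequality on trees and deduce that one point per independent cycle gives exponential synchronization, uniformly as $\lambda\to0$. Conversely, a flow that circulates around an unmeasured cycle is invisible and decays only through friction. The minimal number is therefore the cyclomatic number $\beta$. However, the circulation is a solution only because all pipes of the cycle slow it down at the same rate. The friction parameter of a real pipe depends on its diameter, on its roughness and on the flow about which one linearizes. Our aim is to find out what remains of the lower bound $\beta$ in this situation.

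We briefly review related work, starting with the undamped equation. There, cycles are a classical obstruction to exact boundary controllability and observability \cite{AI,DZ,LLS}. Exact controllability on graphs with cycles is obtained in \cite{AEL,AZ} by adding inner controls. For distributed controls and Dirichlet boundary conditions, it is shown in \cite{ADJL} that the control region has to meet every cycle, also in the presence of a potential. For edge-dependent damping, the high-frequency eigenvalues are described in \cite{FL}. Controllability criteria of Hautus type for hyperbolic systems with a diagonal source term are given in \cite{CFMS}. The criterion of Section~\ref{sec:hidden} is an $L^2$ analogue of these for our system, and its proof follows H\"ormander's method for corona problems \cite{Ho}. We are not aware of an earlier result that removes the obstruction caused by cycles by means of edge-dependent damping.

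Our tools also have precursors. The combinatorial condition of Section~\ref{sec:distinct} is modelled on zero forcing, which characterizes strong structural controllability of finite-dimensional networks \cite{MZC}, and on its variant with leaks \cite{DK}. The proof of its necessity uses nowhere-zero flows on signed graphs \cite{Bo}. The algebraic half of Lemma~\ref{lem:codim} is close to the generic non-vanishing of eigenfunctions on metric graphs \cite{Al,BL} and to the irreducibility theorem of Kurasov and Sarnak, see \cite{Al}. We give a direct proof, which also covers the non-algebraic case that we need.

Our main results are two exact counts. First, for pairwise distinct friction parameters with $\lambda^e\ell^e<\pi c$, where $\ell^e$ is the pipe length and $c$ the speed of sound, finite time synchronization is possible as soon as the unmeasured pipes contain no \emph{blind set}. For rationally independent lengths, a placement works for all such parameters only if this condition holds (Theorem~\ref{thm:blind}). On a grid with boundary pipes along two opposite sides, this lowers the count from $\beta=(n-1)^2$ to zero. Second, on every network, the minimal number equals the number of cycles with only one junction, for almost all friction parameters if the lengths are commensurate, and for most large friction parameters if the lengths are arbitrary (Theorem~\ref{thm:generic}). For rationally independent lengths, there are networks without such cycles that need $\beta/2$ points for all weak friction parameters (Proposition~\ref{prop:theta}). The lower bounds hold for every observer that is faster than the friction and stable under measurement errors. The upper bounds use the observer of \cite{GK} with one additional correction step. This step requires the friction parameters to be known, and its gain is not uniform as they tend to zero (Remark~\ref{rem:cost}).

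Section~\ref{sec:model} introduces the model and the observer. Section~\ref{sec:hidden} reduces synchronization to the absence of hidden modes. Sections~\ref{sec:distinct} and~\ref{sec:generic} treat distinct and generic friction parameters, respectively.

\section{Model equations and observer system}\label{sec:model}

Let $G=(\V,\E)$ be a finite connected directed graph. Loops and parallel edges are allowed. Nodes of degree one are \emph{boundary nodes}, and we assume that there is at least one. All other nodes are \emph{inner nodes}, and those of degree at least three are \emph{junctions}. We write $\E(\nu)$ for the set of edge ends at $\nu$ and $\beta=|\E|-|\V|+1$. Cycles need not respect the orientation. The edge $e$ has length $\ell^e>0$ and friction parameter $\lambda^e\ge0$, and it carries the system
\[
\dt R^e_\pm\pm c\,\dx R^e_\pm=\mp\lambda^e(R^e_+-R^e_-).
\]
The case of equal $\lambda^e$ is the model of \cite{GK}. We choose units such that $c=1$ and $\max_e\ell^e=1$, and we put $\lmax=\max_e\lambda^e$. For the pressure $p=(R_++R_-)/2$ and the flow $q=(R_+-R_-)/2$, the system reads
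\begin{equation}\label{eq:pde}
\dt p^e+\dx q^e=0,\qquad \dt q^e+\dx p^e=-2\lambda^eq^e .
\end{equation}
Let $q(e,\nu)$ be the flow from $\nu$ into $e$, that is, $q^e$ at the end $x=0$ and $-q^e$ at the end $x=\ell^e$. At each inner node $\nu$ we require that
\begin{equation}\label{eq:cc}
p \text{ has the same value at all ends in }\E(\nu),\qquad \sum_{e\in\E(\nu)}q(e,\nu)=0 .
\end{equation}
In terms of the waves $\Ro^e=p+q(e,\nu)$ and $\Ri^e=p-q(e,\nu)$, this is equivalent to
\begin{equation}\label{eq:scat}
\Ro^e=-\Ri^e+\tfrac{2}{|\E(\nu)|}\sum_{f\in\E(\nu)}\Ri^f .
\end{equation}
The boundary data are the values of $\Ro$ at the boundary nodes. We use the standard $L^2$ theory obtained by the method of characteristics, cf.\ \cite{BC}. For $L^2$ initial and boundary data, and also with $L^2$ inhomogeneities in \eqref{eq:scat}, there is a unique solution $U=(p,q)$ that is continuous in time with values in $L^2(\E)$. The solution and its traces at fixed points, which are $L^2$ functions of time, depend continuously on the data. By a \emph{solution} we mean a solution of \eqref{eq:pde}--\eqref{eq:cc} with arbitrary $L^2$ boundary data, and $\|\cdot\|$ is the norm of $L^2(\E)$.

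Let $X$ be a finite set of points in the interior of edges. The \emph{measurement} $y(t)$ consists of the values of $(p,q)$ at the boundary nodes and at the points of $X$. An edge is \emph{measured} if it is incident to a boundary node or contains a point of $X$. Every solution satisfies
\begin{equation}\label{eq:energy}
\frac{d}{dt}\|U\|^2+4\sum_e\lambda^e\|q^e\|_{L^2}^2=\frac12\sum_{\text{boundary nodes}}\big(\Ro^2-\Ri^2\big)\le|y|^2 .
\end{equation}
We call $X$ \emph{sufficient} if there are $T,C>0$ such that all solutions on $[-T,T]$ satisfy
\begin{equation}\label{eq:obs}
\|U(0)\|^2\le C\,\|y\|^2_{L^2(-T,T)} .
\end{equation}
This is the observability inequality that is proved for trees in \cite{GK}. We denote by $m(\lambda)$ the smallest size of a sufficient set.

If $X$ is sufficient, then \eqref{eq:energy} and \eqref{eq:obs} give $\|U(2T)\|^2\le(C+1)\|y\|^2_{L^2(0,2T)}$ for solutions on $[0,2T]$. So $y\mapsto U(2T)$ is a well-defined bounded linear map on the space of all such measurements. We extend it by continuity, and by zero on the orthogonal complement, to an operator $\Phi$ on $L^2(0,2T)$. The \textbf{observer system} is a copy $\hat U$ of the original system that starts from zero and uses the measured boundary data, as in \cite{GK}. At the time $2T$ it receives the correction
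\begin{equation}\label{eq:corr}
\hat U(2T+)=\hat U(2T-)+\Phi(\tilde y-\hat y).
\end{equation}
Here $\tilde y$ is the recorded, possibly perturbed, measurement and $\hat y$ is the measurement of $\hat U$.

For the lower bounds we admit a much larger class. An \emph{observer with rate $\mu$} is any rule that assigns estimates $\hat U(t)$, $t\ge0$, to a signal $\tilde y$ such that every solution $U$ satisfies
\begin{equation}\label{eq:rate}
\|U(t)-\hat U(t)\|\le Ce^{-\mu t}\|U(0)\|+C_t\|y-\tilde y\|_{L^2(0,t)} .
\end{equation}
The constant $C_t$ may depend on $t$ in an arbitrary way.

\section{Synchronization of observer and hidden modes}\label{sec:hidden}

For $s\in\C$ and $\xi^e\in\C^2$, the function $e^{st}\Psi^e(s,x)\xi^e$ solves \eqref{eq:pde}, where $\kappa^2=s(s+2\lambda^e)$ and
\[
\Psi^e(s,x)=\exp\left(-x\begin{pmatrix}0&s+2\lambda^e\\ s&0\end{pmatrix}\right)
=\begin{pmatrix}\cosh\kappa x&-(s+2\lambda^e)\frac{\sinh\kappa x}{\kappa}\\[2pt] -s\frac{\sinh\kappa x}{\kappa}&\cosh\kappa x\end{pmatrix}.
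\]
The Hermitian part of the matrix in the exponent has norm $|x|\,|\Re s+\lambda^e|$. Hence
\begin{equation}\label{eq:growth}
|\Psi^e(s,x)|\le Ce^{|\Re s|}\qquad\text{for } s\in\C,\ |x|\le1 .
\end{equation}
If $\Re s$ is bounded and $|\Im s|\to\infty$, we can take $\kappa=s+\lambda^e+o(1)$, and therefore
\begin{equation}\label{eq:theta}
\Psi^e(s,\ell^e)-\Theta\big(e^{(s+\lambda^e)\ell^e}\big)\to0,\qquad
\Theta(z):=\frac12\begin{pmatrix}z+z^{-1}&z^{-1}-z\\ z^{-1}-z&z+z^{-1}\end{pmatrix}.
\end{equation}
The matrix $\Theta(z)$ divides $p+q$ by $z$ and multiplies $p-q$ by $z$. In particular, $\Theta(z)\Theta(z')=\Theta(zz')$.

Let $\tau=(\tau^e)$ be a family of $2\times2$ matrices of determinant one. A vector $\xi=(\xi^e)\in\C^{2|\E|}$ defines the end values $(p,q)=\xi^e$ at $x=0$ and $(p,q)=\tau^e\xi^e$ at $x=\ell^e$. Let $M[\tau]\xi$ be the vector that consists of the residuals of \eqref{eq:cc} and of the $\xi^e$ for all measured edges. A nonzero element of the kernel of $M[\tau]$ is a \emph{hidden state} for $\tau$. All our matrices $\tau^e$ have equal diagonal entries, so this notion does not depend on the orientation of the edges. We write $M(s)=M[(\Psi^e(s,\ell^e))_e]$. A \emph{hidden mode} is either
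\begin{itemize}
\item a hidden state for $(\Psi^e(s,\ell^e))_e$ with $s\in\C$ (a \emph{finite} mode), or
\item a hidden state for $(\Theta(z_e))_e$, where $z_e=\lim_n e^{(s_n+\lambda^e)\ell^e}$ for a sequence with $\Re s_n\to\sigma\in\R$ and $|\Im s_n|\to\infty$ (a mode \emph{at infinity}).
\end{itemize}
In the second case,
\begin{equation}\label{eq:moduli}
\log|z_e|=(\sigma+\lambda^e)\ell^e\qquad\text{for all }e\in\E .
\end{equation}

For a set $S$ of edges, a \emph{contact node} is a node that is incident both to an edge in $S$ and to an edge outside $S$. A \emph{dead end} is a node with exactly one edge end in $S$. The \emph{support} $\{e:\xi^e\neq0\}$ of a hidden state consists of unmeasured edges, and $p=0$ at its contact nodes. It has no dead end, because \eqref{eq:cc} would give $p=q=0$ there.

\subsection{Example: Hidden modes on a cycle}\label{sec:cycle}
If all edges of an unmeasured cycle have the same friction parameter $\lambda$, then $p=0$ and a unit flow around the cycle form a hidden mode with $s=-2\lambda$. This is the example of \cite{GK}.

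Some cycles carry a hidden mode for all friction parameters. We call a cycle \emph{pendant} if it contains only one junction. Loops are pendant, and different pendant cycles have no common edge. For an unmeasured pendant cycle, put $s_n=(2\pi in-\sum\lambda^e\ell^e)/\sum\ell^e$, with sums over the cycle. Along a subsequence all limits $z_e$ exist, and their product over the cycle is one. So the values $(p,q)=(0,1)$ at the junction are reproduced after one turn, and we obtain a hidden mode at infinity.

\subsection{Observability inequality for general networks}
We first make the absence of hidden modes quantitative.

\begin{lem}\label{lem:lower}
If there is no hidden mode, then there is $c_0>0$ with $|M(s)\xi|\ge c_0e^{-4|\Re s|}|\xi|$ for all $s$ and $\xi$.
\end{lem}

\begin{proof}
Let $\sigma=\Re s$ and $(p^e,q^e)(x)=\Psi^e(s,x)\xi^e$. Integration of the derivative of $\Re(p\bar q)$ gives
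\begin{equation}\label{eq:id}
\sum_e\int_0^{\ell^e}\big(\sigma|p^e|^2+(\sigma+2\lambda^e)|q^e|^2\big)\,dx=\sum_{\nu}\sum_{e\in\E(\nu)}\Re\big(p\,\overline{q(e,\nu)}\big).
\end{equation}
By \eqref{eq:growth}, the right side has modulus at most $Ce^{2|\sigma|}|\xi|\,|M(s)\xi|$. If $\sigma\ge1$ or $\sigma\le-2\lmax-1$, the left side has modulus at least $\|(p,q)\|^2\ge C^{-1}e^{-2|\sigma|}|\xi|^2$. This proves the claim outside a vertical strip. If it failed in the strip, there would be $s_n$ in the strip and unit vectors $\xi_n$ with $M(s_n)\xi_n\to0$. A subsequence would converge to a finite hidden mode or, by \eqref{eq:theta}, to one at infinity.
\end{proof}

Let $\A_K$ be the space of entire functions with $|f(s)|\le C_fe^{K|\Re s|}$. For $f\in\A_K$, the Fourier multiplier $f(\dt)$ with symbol $f(i\omega)$ is bounded on $L^2(\R)$. By the Paley--Wiener--Schwartz theorem, it is the convolution with a distribution supported in $[-K,K]$. The next lemma is a version without polynomial loss of the corona theorem in \cite{Ho}.

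\begin{lem}\label{lem:corona}
Let $f_1,\dots,f_k\in\A_K$ satisfy $|f|^2:=\sum|f_j|^2\ge c_0e^{-2K|\Re s|}$ with $c_0>0$. Then there are $g_j\in\A_{5K+3}$ with $\sum f_jg_j=1$.
\end{lem}

\begin{proof}
Put $h_j=\bar f_j/|f|^2$ and $w_{jl}=h_j\bar\partial h_l-h_l\bar\partial h_j$. Cauchy's estimate gives $f_j'\in\A_K$, so $|h_j|\le Ce^{K|\Re s|}$ and $|w_{jl}|\le Ce^{4K|\Re s|}$. Define
\[
u_{jl}(s)=\frac1\pi\int_\C\frac{w_{jl}(\zeta)}{s-\zeta}\,\frac{\sinh(s-\zeta)}{s-\zeta}\,e^{(4K+2)\operatorname{sign}(\Re\zeta)(s-\zeta)}\,dA(\zeta).
\]
The integrand is bounded by
\[
Ce^{(4K+3)|\Re s|}\,\frac{e^{-|\Re\zeta|}}{|s-\zeta|(1+|s-\zeta|)},
\]
so $|u_{jl}|\le Ce^{(4K+3)|\Re s|}$. The product of the last two factors in the integral is entire in $s$ and equals one at $s=\zeta$. Hence $\bar\partial u_{jl}=w_{jl}$ in the sense of distributions. Let $g_j=h_j+\sum_lu_{jl}f_l$. Since $u_{jl}=-u_{lj}$, we have $\sum f_jg_j=1$. Since $\sum f_lh_l=1$ and $\sum f_l\bar\partial h_l=0$, we have $\bar\partial g_j=0$. Thus $g_j\in\A_{5K+3}$.
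\end{proof}

\begin{thm}[$L^2$-observability inequality]\label{thm:obs}
If there is no hidden mode, then \eqref{eq:obs} holds with $T=48|\E|$.
\end{thm}

\begin{proof}
Let $n=2|\E|$. The entries of $M(s)$ belong to $\A_1$. Let $M_J=\Pi_JM$ run through the $n\times n$ submatrices, where $\Pi_J$ selects rows. By the Cauchy--Binet formula and Lemma~\ref{lem:lower},
\[
\sum_J|\det M_J|^2=\det(M^*M)\ge c_0^{2n}e^{-8n|\Re s|}.
\]
Lemma~\ref{lem:corona} with $K=4n$ gives $g_J$ with $\sum g_J\det M_J=1$. Then $N=\sum g_J\operatorname{adj}(M_J)\Pi_J$ has entries in $\A_{21n+2}$ and satisfies $NM=I$.

Let $U$ be a solution on $[-T,T]$. Let $\chi(t)$ be smooth, supported in $(-T,T)$ and equal to one for $|t|\le T-1$. Then $u=\chi U$ solves \eqref{eq:pde} with an $L^2$ source term that is supported in $|t|\ge T-1$. We take the Fourier transform in $t$ and use variation of constants in $x$. By \eqref{eq:growth}, the contribution of the source term vanishes for $|t|<T-2$. Hence, for all $x,x_0\in[0,\ell^e]$,
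\begin{equation}\label{eq:side}
u^e(\cdot,x)=\Psi^e(\dt,x-x_0)\,u^e(\cdot,x_0)\qquad\text{for }|t|<T-2 .
\end{equation}
Put $\xi^e=u^e(\cdot,0)$. By \eqref{eq:side} and \eqref{eq:cc}, we have $M(\dt)\xi=F$ for $|t|<T-2$. Here $F$ is zero in the rows of the coupling conditions, and it is $\Psi^e(\dt,-x_0)u^e(\cdot,x_0)$ in the rows of an edge that is measured at $x_0$. In particular, $\|F\|_{L^2(\R)}\le C\|y\|_{L^2(-T,T)}$.

Applying $N(\dt)$ and using \eqref{eq:side} again, we obtain
\[
u^e(\cdot,x)=\Psi^e(\dt,x)\big(N(\dt)F\big)^e\qquad\text{for }|t|<T-21n-5 .
\]
As $T=24n$ and $n\ge2$, this range contains $(-1,0)$. Integration over $x$ yields $\int_{-1}^0\|U(t)\|^2dt\le C\|y\|^2_{L^2(-T,T)}$, and \eqref{eq:obs} follows from \eqref{eq:energy}.
\end{proof}

\subsection{Finite time synchronization}
We now show that either the observer synchronizes in finite time, or no observer is faster than the friction.

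\begin{thm}\label{thm:crit}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] There is no hidden mode.
\item[(b)] The set $X$ is sufficient.
\item[(c)] There is an observer with a rate $\mu>2\lmax$.
\end{enumerate}
If they hold, the observer \eqref{eq:corr} with $T=48|\E|$ has every rate, and for exact measurements $\hat U(t)=U(t)$ for all $t>2T$.
\end{thm}

\begin{proof}
Theorem~\ref{thm:obs} shows that (a) implies (b). Assume (b). The difference $U-\hat U$ is a solution before and after the time $2T$, and its boundary data are bounded by $\sqrt2\,|y-\tilde y|$. Before the correction it equals $\Phi(y-\hat y)$, and therefore after the correction it equals $\Phi(y-\tilde y)$. The energy identity in \eqref{eq:energy} now gives \eqref{eq:rate} for every $\mu$, as well as the last assertion.

Assume (c). Taking $U=0$ in \eqref{eq:rate} shows that $\tilde y=0$ produces $\hat U=0$. Hence all solutions, and by linearity all complex solutions, satisfy
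\begin{equation}\label{eq:det}
\|U(t)\|\le Ce^{-\mu t}\|U(0)\|+C_t\|y\|_{L^2(0,t)} .
\end{equation}
Suppose that $\xi$ is a hidden mode. Then $M(s_n)\xi\to0$ and $\Re s_n\to\sigma$, where the sequence is constant for a finite mode. Let $U_n^e=e^{s_nt}\Psi^e(s_n,x)\xi^e$. By \eqref{eq:growth}, $\|U_n(0)\|$ is bounded above and away from zero. The right side of \eqref{eq:id} tends to zero, so $\sigma\ge-2\lmax$.

The functions $U_n$ solve \eqref{eq:pde}, vanish on the measured edges, and satisfy \eqref{eq:scat} up to residuals that tend to zero in $L^2(0,t)$. We subtract the solution with these residuals and with zero initial and boundary data, and we insert the result into \eqref{eq:det}. In the limit we get $e^{\sigma t}\le Ce^{-\mu t}$ for every $t>0$. Thus $\mu\le-\sigma\le2\lmax$, a contradiction.
\end{proof}

\begin{remark}\label{rem:beta}
A support has no dead end, so it contains an unmeasured cycle. Hence $m(\lambda)\le\beta$ for all $\lambda$. By Section~\ref{sec:cycle}, equality holds if all $\lambda^e$ coincide. This is the count of \cite{GK}, now for all observers in the class \eqref{eq:rate}.
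\end{remark}

\section{Synchronization of observer for distinct friction parameters}\label{sec:distinct}

For distinct friction parameters, the role of the cycles is taken over by the following sets. A nonempty set $S$ of unmeasured edges is \emph{blind} if it has no dead end and at most one of its edges has both ends at contact nodes of $S$. Let $m_*(G)$ be the smallest size of a set $X$ for which there is no blind set. This number depends only on the graph, and $m_*(G)\le\beta$.

\subsection{Example: Networks with many cycles and no blind set}\label{sec:grid}
Suppose that $G$ has no loop and that every inner node is adjacent to a boundary node, as in the example with a cycle drawn in \cite{GK}. All nodes of a blind set would be contact nodes, so the set would consist of one edge and have a dead end. Hence $m_*(G)=0$.

Next, consider an $n\times n$ grid with a boundary edge attached to each node of the first and of the last column. Here $\beta=(n-1)^2$. Suppose that $S$ is blind for $X=\emptyset$. Since $S$ contains a cycle, it contains a vertical edge. Let $j_-$ and $j_+$ be the first and the last column in which this happens. As there is no dead end, $S$ contains no horizontal edge to the left of $j_-$ or to the right of $j_+$. So every vertical edge of $S$ in these two columns has both ends at contact nodes. Thus $j_-=j_+$ and $S$ is a single edge, which is impossible. Again $m_*(G)=0$.

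\subsection{Minimal number of measurements}
To show that blind sets are real obstructions, we have to construct hidden modes on them. Along an edge with matrix $\Theta(z)$, the quantity $r_e^2=q^2-p^2$ is conserved. The following lemma solves the resulting flow balances for arbitrary small pressures. We use the principal square root.

\begin{lem}\label{lem:flow}
Let $S$ be a connected graph in which all degrees are at least two. There are signs $\varepsilon(e,\nu)=\pm1$ for the edge ends and numbers $r^0_e\in\C\setminus\{0\}$ of rational modulus with the following property. For all sufficiently small complex vectors $p=(p_\nu)$, the equations
\begin{equation}\label{eq:nodes}
\sum_{e\in S(\nu)}\varepsilon(e,\nu)\,r_e\sqrt{1+p_\nu^2/r_e^2}=0\qquad\text{for all nodes }\nu
\end{equation}
have a solution $r=r^0+O(|p|^2)$. Here $S(\nu)$ is the set of edge ends of $S$ at $\nu$.
\end{lem}

\begin{proof}
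If $S$ is a cycle, we orient it, take the sign $+1$ at the start and $-1$ at the end of each edge, and put $r_e=1$.

Suppose that $S$ is a theta graph, that is, three internally disjoint paths between two nodes $b$ and $b'$. Orient the paths from $b$ to $b'$, choose the signs as before, and let $r_e=r_j$ on the path $j\in\{0,1,2\}$. Then \eqref{eq:nodes} holds at the nodes of degree two. With $\varphi(r,x)=\sum_jr_j\sqrt{1+x/r_j^2}$, it remains to solve
\[
\varphi(r,p_b^2)=0,\qquad \frac{\varphi(r,p_b^2)-\varphi(r,p_{b'}^2)}{p_b^2-p_{b'}^2}=0 .
\]
The divided difference is holomorphic in $(r,p_b^2,p_{b'}^2)$. For $p=0$ the equations become $\sum r_j=0$ and $\sum 1/r_j=0$. They hold at $r^0=(1,\varrho,\varrho^2)$ with $\varrho=e^{2\pi i/3}$, where their Jacobian has rank two. The implicit function theorem gives the claim.

In all other cases we choose the signs such that the integer matrix $B$, defined by $(Br)_\nu=\sum_e\varepsilon(e,\nu)r_e$, remains surjective after the deletion of any one column. Then every column is a combination of the others, so the kernel of $B$ contains a rational vector $r^0$ without zero entries. Since $B$ is surjective, the implicit function theorem applies again.

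Call an edge \emph{odd} if its two signs agree, and call a cycle odd if it has an odd number of odd edges. A vector in the kernel of the transpose of $B$ changes its sign along odd edges and keeps its value along the others. It therefore suffices that, for every edge $e$, each component of $S-e$ contains an odd cycle, cf.\ \cite{Bo}.

If $S$ has a bridge, we make exactly one edge odd in each $2$-edge-connected component that contains a cycle. Both sides of every bridge contain such a component, because all degrees are at least two. The deletion of an edge that is not a bridge leaves the graph connected and leaves one of these components intact. So the requirement is met.

If $S$ has no bridge, let $\beta_S\ge2$ be its cyclomatic number. The set of odd edges defines a linear form on the cycle space over $\mathbb F_2$, and each of the $2^{\beta_S}$ forms arises in this way. The connected graph $S-e$ has no odd cycle only if this form is zero or is the coordinate form of $e$. Two edges that meet at a node of degree two have the same coordinate form. After the suppression of these nodes, at most $3\beta_S-3$ edges remain. For $\beta_S=2$ only two remain, since $S$ is not a theta graph. In both cases, fewer than $2^{\beta_S}$ forms are excluded.
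\end{proof}

\begin{thm}\label{thm:blind}
\begin{enumerate}
\item[(i)] Assume that the $\lambda^e$ are pairwise distinct and that $\lambda^e\ell^e<\pi$ for all $e$. If there is no blind set, then $X$ is sufficient. In particular, $m(\lambda)\le m_*(G)$.
\item[(ii)] Assume that the lengths are rationally independent and that there is a blind set. Then, for every $\delta>0$, there are pairwise distinct $\lambda^e\in(0,\delta)$ for which $X$ is not sufficient.
\end{enumerate}
Thus, for rationally independent lengths, $m_*(G)$ is the minimal size of a set $X$ that is sufficient for all friction parameters as in \textup{(i)}.
\end{thm}

\begin{proof}
(i) By Theorem~\ref{thm:crit}, it suffices to show that the support of a hidden mode is blind. If an edge $e$ of the support has both ends at contact nodes, then $p=0$ at both ends, so the upper right entry of $\tau^e$ vanishes. For a mode at infinity, this means $z_e=\pm1$, and \eqref{eq:moduli} gives $\sigma=-\lambda^e$. For a finite mode, it means that $s=-2\lambda^e$ or
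\[
(s+\lambda^e)^2=(\lambda^e)^2-(\pi k/\ell^e)^2<0\qquad\text{for an integer }k\ge1 .
\]
So either $s$ is real and equals $-2\lambda^e$, or $s$ is not real and $\Re s=-\lambda^e$. In each case, the mode determines $\lambda^e$. Hence there is at most one such edge.

(ii) An unmeasured loop carries a hidden mode for every $\lambda$ by Section~\ref{sec:cycle}, so we may assume that there is none. Let $S$ be a connected component of a blind set. It is blind as well. We apply Lemma~\ref{lem:flow} to a small vector $p$ that vanishes at the contact nodes, and we define $q(e,\nu)$ as the corresponding term of the sum in \eqref{eq:nodes}. On the edges outside $S$ we put $p=q=0$. Then \eqref{eq:cc} holds at all inner nodes.

Let $e\in S$ run from $u$ to $v$. We have $q^2-p^2=r_e^2\neq0$ at both ends. Therefore the end values are related by $\Theta(z_e)$ with
\[
z_e=\frac{p_u+q(e,u)}{p_v-q(e,v)},\qquad
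\frac{\log|z_e|}{\ell^e}=\Re\frac{\varepsilon(e,u)p_u+\varepsilon(e,v)p_v}{r_e^0\,\ell^e}+O(|p|^2).
\]
Consider the leading term as a real linear form in the values of $p$ at the nodes of $S$ that are not contact nodes. It vanishes for at most one edge, since $S$ is blind. Its nonzero coefficients have modulus $1/(|r^0_e|\ell^e)$, and these numbers are pairwise distinct because the lengths are rationally independent. So the forms are pairwise distinct. We choose a vector on which they take distinct values, and we let $p$ be a small positive multiple of it. Then the numbers
\[
\lambda^e:=\frac\delta2+\frac{\log|z_e|}{\ell^e},\qquad e\in S,
\]
are pairwise distinct and lie in $(0,\delta)$. The remaining edges get other distinct values in $(0,\delta)$.

By Kronecker's theorem, there are $\omega_n\to\infty$ with $e^{i\omega_n\ell^e}\to z_e/|z_e|$ for all $e\in S$. A subsequence of $s_n=-\delta/2+i\omega_n$ shows that our state is a hidden mode at infinity. By Theorem~\ref{thm:crit}, $X$ is not sufficient.
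\end{proof}

\begin{remark}
The absence of blind sets can be tested in polynomial time. Fix an edge $e_0$ and start from the set of all unmeasured edges. Repeatedly delete an edge at a dead end, or an edge other than $e_0$ with both ends at contact nodes. No deletion touches a blind set whose exceptional edge, if it has one, is $e_0$. A nonempty remainder is blind. So there is no blind set if and only if nothing remains for every choice of $e_0$.
\end{remark}

\begin{remark}\label{rem:cost}
The time $T$ in Theorem~\ref{thm:obs} does not depend on the friction, but the constant $C$ must. Let $X=\emptyset$, and let $U_0$ be a circulation of norm one around a cycle. Write the solution with $U(-T)=U_0$ and zero boundary data as $U_0+W$. Then $W$ has zero data and a source term of norm at most $2\lmax$, so
\[
\tfrac{d}{dt}\|W\|^2+|y|^2\le4\lmax\|W\| .
\]
This gives $\|W(0)\|\le2\lmax T$ and $\|y\|^2_{L^2(-T,T)}\le16\lmax^2T^2$. Hence $C\ge(8\lmax T)^{-2}$ whenever $4\lmax T\le1$. In particular, our results do not contradict the need for inner measurements in estimates that are uniform as the friction vanishes.
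\end{remark}

\section{Synchronization of observer for generic friction parameters}\label{sec:generic}

Theorem~\ref{thm:blind} concerns placements that work for all distinct friction parameters below critical damping. We now ask how many points are needed for typical parameters. By Section~\ref{sec:cycle}, each pendant cycle needs one. We first show that this need not be enough if the friction is weak.

\subsection{Example: No synchronization for weak friction}
Let $G_k$ consist of a node $o$ with one boundary edge and of $k$ branches. Each branch has three nodes $a,b,b'$, the edges $oa$, $ab$, $ab'$, and two parallel edges $bb'$. This network has $\beta=2k$ and no pendant cycle.

\begin{prop}\label{prop:theta}
Let the lengths of $G_k$ be rationally independent. There is $\delta>0$ such that $m(\lambda)\ge k$ whenever $\lmax<\delta$. If in addition the $\lambda^e$ are pairwise distinct, then $m(\lambda)=k$.
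\end{prop}

\begin{proof}
Suppose that some branch contains no point of $X$. Its nodes $b$ and $b'$ are joined by three paths, one of which passes through $a$. Let $L_j$ and $\Lambda_j$ be the sums of $\ell^e$ and of $\lambda^e\ell^e$ over the path $j\in\{0,1,2\}$. For small $\theta\in\C$, put $Z_j=(1+\theta\varrho^j)/(1-\theta\varrho^j)$ with $\varrho=e^{2\pi i/3}$.

Give the path $j$ the matrix $\Theta(Z_j)$. We claim that the states on the three paths that satisfy \eqref{eq:cc} at $b$ and $b'$ form a space of dimension at least two. For $\theta=0$, the circulations form such a space. For $\theta\ne0$, the pressures $p_b=p_{b'}=1$ produce the flow $(Z_j-1)/(Z_j+1)=\theta\varrho^j$ into the path $j$ at both ends. The pressures $p_b=-p_{b'}=1$ produce the flows $\pm1/(\theta\varrho^j)$. Both sets of flows sum to zero, which proves the claim.

It remains to realize the $Z_j$ at high frequency. The map
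\[
\C\times\R\ni(\theta,\sigma)\mapsto\big(\log|Z_j|-\sigma L_j\big)_{j}\in\R^3
\]
has the derivative $(\theta,\sigma)\mapsto(2\Re(\theta\varrho^j)-\sigma L_j)_j$ at the origin. This derivative is invertible, because the first terms span the plane of vectors with sum zero and $\sum L_j>0$. So, if $\delta$ is small, there are $\theta$ and $\sigma$ with $\log|Z_j|=\sigma L_j+\Lambda_j$. By Kronecker's theorem, there are $s_n=\sigma+i\omega_n$ with $\omega_n\to\infty$ such that all limits $z_e$ exist and have the product $Z_j$ along the path $j$. The space found above contains a nonzero state with $p=0$ at $a$. Its extension by zero is a hidden mode. Hence $m(\lambda)\ge k$.

For the upper bound, let $\delta\le\pi$ and measure one edge $bb'$ in each branch. A blind set that meets a branch contains its unmeasured triangle, whose edge $bb'$ has both ends at contact nodes. So it meets only one branch. Then it does not contain $oa$, and all three edges of the triangle have both ends at contact nodes, which is impossible. Theorem~\ref{thm:blind} gives $m(\lambda)\le k$.
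\end{proof}

\subsection{Minimal number of measurements}
We show that a hidden state imposes two independent conditions on the parameters of the edges. This has to be done for two families of matrices:
\[
\text{(F)}\quad\tau^e(w_e)=\exp\left(-\ell^e\begin{pmatrix}0&w_e\\1&0\end{pmatrix}\right),\ w_e\in\C,
\qquad\qquad
\text{(I)}\quad\tau^e(w_e)=\Theta(w_e),\ w_e\in\C\setminus\{0\}.
\]
The sets $W_F$ and $W_I$ of parameter vectors $w$ that admit a hidden state are defined by the maximal minors of $M[\tau(w)]$. So $W_F$ is analytic and $W_I$ is algebraic.

\begin{lem}\label{lem:codim}
If every pendant cycle contains a measured edge, then $W_F$ and $W_I$ have complex dimension at most $|\E|-2$.
\end{lem}

\begin{proof}
In case (I) we may assume that no node has degree two. Indeed, two edges at such a node can be merged into one edge whose parameter is the product, and which counts as measured if one of its parts does. The map to the new parameters is a submersion, so it preserves codimensions. In both cases, all loops are measured.

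Suppose that the set in question contains a connected complex manifold $H$ of dimension $|\E|-1$. After shrinking $H$, there is a hidden state that depends holomorphically on $w\in H$ and has a fixed support. The support has a contact node $a$, because $G$ is connected and has a measured edge. As there is no dead end, two different edges $e_1,e_2$ of the support meet at $a$. We orient them away from $a$ and denote their other ends by $b_1,b_2\ne a$. Their values at $a$ are $(0,\alpha_j)$ with $\alpha_j\neq0$. Their values at $b_j$ are $\alpha_jV_j(w_j)$, where $V_j=(-\sh_j,\ch_j)$ is the second column of $\tau^{e_j}$. In case (F),
\[
\ch_j(w)=\cosh(\ell^{e_j}\sqrt w),\qquad \sh_j(w)=\sqrt w\,\sinh(\ell^{e_j}\sqrt w).
\]
In both cases, the direction of $V_j$ is not locally constant. We write $w=(w_1,w_2,w')$.

\emph{Step 1: The rest of the network.} Fix $w'$. An \emph{exterior state} consists of end values on the edges other than $e_1,e_2$, related by the matrices $\tau^e$, and of vectors $v_1,v_2\in\C^2$ that serve as the end values of $e_1,e_2$ at $b_1,b_2$. We require that it vanishes on the measured edges, satisfies \eqref{eq:cc} at the inner nodes other than $a$, and has $p=0$ at $a$. Let $\gamma$ be its total flow from $a$ into the other edges.

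For two exterior states, the determinant $[(p,q),(\tilde p,\tilde q)]=p\tilde q-q\tilde p$ has the same value at both ends of an edge. Summing over the nodes, we obtain
\begin{equation}\label{eq:green}
[v_1,\tilde v_1]+[v_2,\tilde v_2]=0 .
\end{equation}
Consequently, $H$ contains no complex curve on which $w'$ and one of $w_1,w_2$ are constant. Otherwise one term in \eqref{eq:green} would vanish for all pairs of points on the curve, hence both would, and the other $V_j$ would have constant direction. After shrinking $H$ again, the projection $w\mapsto w'$ is therefore a submersion onto an open set $O$. Its fibers are curves on which both $w_1$ and $w_2$ vary.

For $w'$ outside a proper analytic set, an exterior state with $v_1=v_2=0$ vanishes. This is a rank condition, so it suffices to check it for one $w'$. Let all entries of $w'$ be real and larger than one. Then the sum of $\Re(p\,\overline{q(e,\nu)})$ over the two ends of an edge is positive unless the state vanishes on that edge, by the computation that gave \eqref{eq:id}. The sum over all edges is zero, so the state vanishes.

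Fix such a $w'\in O$. By \eqref{eq:green}, the pairs $(v_1,v_2)$ of the exterior states form an isotropic subspace of $\C^4$, which has dimension at most two. The vectors $v_1$ that occur along the fiber span $\C^2$. Hence $v_2=Bv_1$ and $\gamma=Lv_1$ with a matrix $B$ and a linear form $L$, and \eqref{eq:green} gives $\det B=-1$. The flow balance $\alpha_1+\alpha_2+\gamma=0$ now shows that, along the fiber,
\begin{equation}\label{eq:proj}
-\big(1+LV_1(w_1)\big)\,V_2(w_2)=BV_1(w_1),\qquad\det B=-1 .
\end{equation}

\emph{Step 2: Case} (F). Locally the fiber is the graph $w_2=g(w_1)$ of a biholomorphic function. By \eqref{eq:proj}, $V_2\circ g$ extends meromorphically to $\C$. So does $g$, because $w_2=\sh_2^2/(\ch_2^2-1)$. At a pole of $g$, the function $\ch_2\circ g$ would have an essential singularity. Hence $g$ is entire. By symmetry, its local inverse also extends to an entire function. So $g$ is injective, and $g(w)=Aw+A_0$ with $A\neq0$.

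Now \eqref{eq:proj} holds on all of $\C$, and its right side never vanishes. Thus $1+LV_1$ is an entire function of order at most $1/2$ without zeros. It is constant by Hadamard's theorem, and therefore $L=0$. We obtain
\[
\sh_2\circ g=B_{11}\sh_1+B_{12}\ch_1,\qquad \ch_2\circ g=B_{21}\sh_1+B_{22}\ch_1
\]
with constants that satisfy $B_{11}B_{22}-B_{12}B_{21}=-1$.

As $w\to-\infty$, the right sides are $O(|w|^{1/2})$. This forces $A>0$, since otherwise $\ch_2\circ g$ would grow exponentially in $|w|^{1/2}$. Then $\ch_2\circ g$ is bounded on the negative axis, so $B_{21}=0$. As $w\to+\infty$, we have $\sqrt{g(w)}=\sqrt A\sqrt w+o(1)$. The second equation gives $\ell^{e_2}\sqrt A=\ell^{e_1}$ and $B_{22}=1$, and then the first gives $B_{11}=\sqrt A$. The determinant is $\sqrt A>0$, a contradiction.

\emph{Step 3: Case} (I). The form $Q(p,q)=q^2-p^2$ satisfies $Q(V_j)=1$. So \eqref{eq:proj} gives $(1+LV_1)^2=Q(BV_1)$ on an open set of values $w_1$, and hence for all $w_1\ne0$. Since $V_1(-w_1)=-V_1(w_1)$, we conclude that $L=0$ and that $B$ preserves $Q$. As $\det B=-1$, the matrix $B$ exchanges the two lines $p=\pm q$. Thus there is an exterior state with
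\[
\Ri=1\text{ and }\Ro=0\ \text{ on }e_1\text{ at }b_1,\qquad \Ri=0\ \text{ on }e_2\text{ at }b_2 .
\]
On every other edge $f$, the incoming wave at one end is $1/w_f$ times the outgoing wave at the other end. The outgoing waves satisfy \eqref{eq:scat} at the inner nodes other than $a$, the equation $\Ro=-\Ri$ at $a$, and $\Ro=0$ at the boundary nodes. For the given incoming waves on $e_1,e_2$, this is a square linear system $x=K(w')x+x_0$ for the outgoing waves, with $K$ linear in the variables $1/w_f$.

Its solution is generically unique and rational in $w'$. The component $\Ro$ on $e_1$ vanishes on a dense subset of $O$, and so it vanishes identically. But it tends to $2/|\E(b_1)|-1$ when all $w_f\to\infty$. Hence $b_1$ has degree two, a contradiction.
\end{proof}

By a \emph{slab} we mean a set $\{\lambda\in\R^\E:|v\cdot\lambda|\le1\}$ with $v\neq0$. Finitely many slabs fill a fraction $O(1/R)$ of the cube $(0,R)^\E$. The lengths are \emph{commensurate} if all their ratios are rational.

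\begin{thm}\label{thm:generic}
Let $P$ be the number of pendant cycles of $G$, and let $X$ consist of one point on each of them. We have $m(\lambda)\ge P$ for all $\lambda$. The set $X$ is sufficient, and hence $m(\lambda)=P$,
\begin{enumerate}
\item[(i)] for almost every $\lambda\in(0,\infty)^\E$, if the lengths are commensurate;
\item[(ii)] for almost every $\lambda\in(0,\infty)^\E$ outside finitely many slabs, which depend on the graph and on the lengths, if the lengths are arbitrary.
\end{enumerate}
\end{thm}

\begin{proof}
The lower bound follows from Section~\ref{sec:cycle} and Theorem~\ref{thm:crit}. For the upper bound we exclude hidden modes.

We begin with finite modes. For $s=0$, identity \eqref{eq:id} gives $q=0$. Then $p$ is constant on $G$ and hence zero. For $s\ne0$, the substitution $q=s\tilde q$ turns $\Psi^e(s,\ell^e)$ into the matrix (F) with $w_e=s(s+2\lambda^e)$, and it preserves \eqref{eq:cc}. So a finite hidden mode exists only if $\lambda$ lies in the image of $(\C\setminus\{0\})\times W_F$ under the map
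\[
(s,w)\mapsto\big(w_e/(2s)-s/2\big)_e .
\]
By Lemma~\ref{lem:codim} and the rank theorem, this image is contained in countably many complex submanifolds of $\C^\E$ of positive codimension. Each of them lies locally in the zero set of a nonzero holomorphic function, and therefore meets $\R^\E$ in a null set.

Now consider a mode at infinity with parameters $z\in W_I$. In case (i), write $\ell^e=n_e\ell_0$ with integers $n_e$. Along a subsequence, $e^{s_n\ell_0}$ tends to some $u\ne0$, and $e^{\lambda^e\ell^e}=z_eu^{-n_e}$. So $(e^{\lambda^e\ell^e})_e$ lies in the image of an algebraic set of dimension at most $|\E|-1$ under a regular map. A nonzero polynomial vanishes on this image, and thus $\lambda$ lies in a null set.

In case (ii) we use an elementary form of Bergman's description of logarithmic limit sets \cite{Be}. Put $\eta_e=\log|z_e|$. By Lemma~\ref{lem:codim}, for each edge $f$ there is a nonzero polynomial that vanishes on $W_I$ and does not involve $z_f$. At a zero of this polynomial, the moduli of its two largest terms agree up to a fixed factor. Hence $|k\cdot\eta|\le C$ for some $k$ in a fixed finite set $D_f$ of nonzero integer vectors with $k_f=0$.

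Take such a vector $k$ for some edge, choose $f$ with $k_f\ne0$, and take such a vector $k'\in D_f$. Then $k$ and $k'$ are linearly independent. Their span contains a nonzero vector $h$, chosen once for each pair $(k,k')$, with $\sum_eh_e\ell^e=0$. By \eqref{eq:moduli},
\[
\Big|\sum_eh_e\ell^e\lambda^e\Big|=|h\cdot\eta|\le C' .
\]
So $\lambda$ lies in one of finitely many slabs. Theorem~\ref{thm:crit} completes the proof.
\end{proof}

\begin{remark}
The networks $G_k$ show all three regimes. They need $2k$ inner measurement points for equal friction parameters, and exactly $k$ for distinct weak friction parameters and rationally independent lengths. They need none under the assumptions of Theorem~\ref{thm:generic}. In particular, the slabs in (ii) cannot be omitted. For a general network with incommensurate lengths and one given vector of distinct weak friction parameters, we have shown only that $P\le m(\lambda)\le m_*(G)$. A combinatorial formula for this case remains open.
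\end{remark}

\end{document}
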